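# A sharp mesh condition for the uniqueness of discrete states in control problems of non-monotone semilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Galerkin approximation of a semilinear elliptic state equation whose nonlinearity is non-decreasing, but which is neither monotone nor coercive because of a convection term. Casas, Mateos and Rösch left open whether the discrete state is unique if the nonlinearity is not globally Lipschitz. We show that the answer depends on the mesh.

We use Lagrange elements of any fixed degree on simplicial meshes satisfying the maximum angle condition. In dimension three we also require, for every $\varepsilon>0$ and small $h$, that the inradii be at least $h^{1+\varepsilon}$ away from the boundary and from finitely many lines. Then for $h<h_0$ there is exactly one discrete state, and it is a Lipschitz function of the control. Neither $h_0$ nor the Lipschitz constant depends on the nonlinearity or on the control.

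The three-dimensional condition is sharp. For each $\varepsilon>0$ we construct a smooth equation and shape-regular meshes with inradii at least $h^{1+\varepsilon}$ on which, for every control, the number of piecewise linear discrete states tends to infinity. Under our mesh condition, with convex domains, regular data, and planar or shape-regular meshes, we also obtain error estimates for the states and for controls satisfying a quadratic growth condition.

**Mathematics Subject Classification** 65N30 · 65N12 · 35J61 · 49M25

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a polygon or polyhedron with boundary $\Gamma$. This paper concerns the discretization of

$$
\text{(P)}\qquad \min_{u\in U_{\rm ad}}J(u):=\frac12\int_\Omega (y_u-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx ,
$$

where the state $y_u$ solves

$$
Ay+b(x)\cdot\nabla y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
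$$

Here $A$ is elliptic, $f$ is non-decreasing in $y$, $y_d\in L^2(\Omega)$, $\nu>0$, and $U_{\rm ad}=\{u\in L^2(\Omega):\alpha\le u\le\beta\}$ with $-\infty\le\alpha<\beta\le\infty$. No smallness of $b$ and no sign of $\operatorname{div}b$ are assumed.

Equation (1.1) is well posed thanks to a comparison principle [11], which the Galerkin method does not inherit. Casas, Mateos and Rösch [12] considered linear elements on quasi-uniform meshes of convex domains. Their Theorem 3.7 states that, given $M\ge1+\|y_u\|_{C(\bar\Omega)}$, exactly one discrete solution is bounded by $M$ when $h$ is below a threshold depending on $f$, $M$ and $u$. They could not exclude further solutions that diverge as $h\to0$, and so their discrete control-to-state mapping is only defined locally. We determine a sharp mesh condition that excludes such solutions. The data we need from [11, 12] are collected in Sect. 2.

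In Sect. 3 we prove the positive result, Theorem 3.5. The elements have any fixed degree, and the meshes may be anisotropic, subject to the maximum angle condition. For $n=2$ nothing more is needed. For $n=3$ the inradii must be at least $h^{1+o(1)}$ on compact sets that avoid $\Gamma$ and finitely many lines. Then one threshold $h_0$ gives existence, uniqueness and uniform Lipschitz stability for all $f$ and all $u$. The proof rests on an inf-sup condition in which the test function has, at every point, the sign of the trial function.

Sects. 4 and 5 treat (P) under the regularity assumptions of [12]. The discrete reduced functional is now globally defined and of class $C^2$. Under quadratic growth, the $O(h)$ estimate for the controls extends to the planar or shape-regular meshes admitted in Sect. 3.

In Sect. 6 we prove that $h^{1+o(1)}$ cannot be replaced by $h^{1+\varepsilon}$ for any fixed $\varepsilon>0$, even for linear elements on shape-regular meshes of a cube. In Theorem 6.1 the equation satisfies all the hypotheses of [12], and there are arbitrarily many discrete states that diverge in $L^2(\Omega)$. Thus the phenomenon suspected in [12] is impossible on quasi-uniform meshes, but it occurs on meshes only slightly less uniform.

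We close with related work. For a fixed linear operator, discrete well-posedness on fine meshes is due to Schatz [24]; see [2] for a linear non-coercive control problem. In that argument the threshold depends on the reaction coefficient. Monotone equations, where uniqueness is automatic, are treated in [4, 27], and non-monotone reactions of linear growth in [25]. Discrete uniqueness for quasilinear equations is studied in [10, 23]. Singular Galerkin matrices for scattering problems at particular wave numbers are constructed in [7, 13].

Our proofs borrow several ideas: control of signs through Bernstein coefficients (see, e.g., [18]), superapproximation [22], Lipschitz truncation [1], and a harmonic weighting of scales as in the recurrence criterion of Nash-Williams [21]. The example uses the oscillating test functions of Cioranescu and Murat [14]. It is inspired by the nonlocal effects that thin fibers produce in three-dimensional homogenization [5, 8].

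NOTATION: We set $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$, $\mathcal Ay=Ay+b\cdot\nabla y$, and

$$
Q(p,q)=\sum_{i,j}a_{ij}p_iq_j,\qquad a(y,z)=\int_\Omega\big(Q(\nabla y,\nabla z)+(b\cdot\nabla y)z\big)\,dx .
$$

The inner product of $L^2(\Omega)$ is $(\cdot,\cdot)$, and $\|y\|_{H_0^1}=\|\nabla y\|_{L^2(\Omega)}$. Functions in $H_0^1(\Omega)$ are extended by zero. We write $\operatorname{osc}_T$ and $\operatorname{Lip}_T$ for the oscillation and the Lipschitz constant on a set $T$. The letters $c,C$ denote positive constants independent of $h$.

## 2 Preliminary results

Throughout, one of the following two assumptions holds. The second is that of [12].

**Assumption 1.** $\Omega$ is a bounded Lipschitz polygon or polyhedron, $a_{ij}\in L^\infty(\Omega)$, $Q(q,q)\ge\Lambda|q|^2$ with $\Lambda>0$, and $b\in L^p(\Omega)^n$ with $p>n$.

**Assumption 1′.** $\Omega$ is a convex polygon or polyhedron, $a_{ij}\in C^{0,1}(\bar\Omega)$, $Q(q,q)\ge\Lambda|q|^2$ with $\Lambda>0$, $\operatorname{div}b\in L^2(\Omega)$, and $b\in L^p(\Omega)^n$ with $p>2$ if $n=2$ and $p\ge3$ if $n=3$.

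In both cases $z\mapsto bz$ is compact from $H_0^1(\Omega)$ to $L^2(\Omega)^n$, and

$$
a(z,z)\ge\tfrac\Lambda4\|z\|_{H_0^1}^2-C\|z\|_{L^2(\Omega)}^2\qquad\forall z\in H_0^1(\Omega). \tag{2.1}
$$

Moreover, the adjoint problem with right-hand side $1$ has a bounded non-negative solution:

$$
\psi\in H_0^1(\Omega)\cap L^\infty(\Omega),\qquad \psi\ge0,\qquad a(v,\psi)=\int_\Omega v\,dx\quad\forall v\in H_0^1(\Omega). \tag{2.2}
$$

See [11, 15, 26] for existence and sign. Boundedness follows from [19, Chap. 3, §13] under Assumption 1, and from [12, Theorem 2.1] under Assumption 1′.

For uniqueness we need very little from $f$.

**Assumption 2.** $f$ is a Carathéodory function, non-decreasing in the second variable, and $f(\cdot,s)\in L^1(\Omega)$ for every $s\in\mathbb R$.

The next two assumptions, taken from [12], are used for error estimates and for (P).

**Assumption 2′.** Assumption 2 holds and $f(\cdot,0)\in L^2(\Omega)$. For each $M$ there is $\phi_M\in L^2(\Omega)$ with $|f(x,s)-f(x,s')|\le\phi_M(x)|s-s'|$ for $|s|,|s'|\le M$.

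**Assumption 3.** Assumption 2′ holds and $f$ is of class $C^2$ in $y$. On each set $\Omega\times[-M,M]$, the derivatives $\partial_yf$ and $\partial_y^2f$ are bounded, and $\partial^2_yf$ is continuous in $y$ uniformly with respect to $(x,y)$.

**Theorem 2.1** ([11]; [12, Theorems 2.2–2.5, Lemma 3.2]). *Let Assumptions 1′ and 2′ hold.*

1. *For $u\in L^2(\Omega)$, (1.1) has a unique solution $y_u\in H^2(\Omega)\cap H_0^1(\Omega)$. The map $u\mapsto y_u$ is bounded on bounded sets.*
2. *If $0\le a_0\in L^2(\Omega)$ and $g\in L^2(\Omega)$, the solution $\chi\in H_0^1(\Omega)$ of $\mathcal A^*\chi+a_0\chi=g$ satisfies $\|\chi\|_{H^2(\Omega)}\le C(1+\|a_0\|_{L^2(\Omega)})\|g\|_{L^2(\Omega)}$.*
3. *Under Assumption 3, $J$ is of class $C^2$ on $L^2(\Omega)$. If $\bar u$ is a local solution of (P), then $\bar u$ and the Riesz representative of $J'(\bar u)$ belong to $H^1(\Omega)$. If moreover $J''(\bar u)$ is positive on the nonzero critical directions, there are $\kappa,\delta>0$ such that*
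$$
J(\bar u)+\tfrac\kappa2\|u-\bar u\|_{L^2(\Omega)}^2\le J(u)\quad\text{for } u\in U_{\rm ad},\ \|u-\bar u\|_{L^2(\Omega)}\le\delta. \tag{2.3}
$$

The following form of the maximum principle will identify limits of discrete functions.

**Lemma 2.2.** *Let $\Sigma$ be empty if $n=2$, and a finite union of straight lines if $n=3$. If $w\in H_0^1(\Omega)$ and $a(w,\varphi w)\le0$ for all $0\le\varphi\in C_c^\infty(\Omega\setminus\Sigma)$, then $w=0$.*

*Proof.* Let $v\in C_c^\infty(\Omega)$. Testing (2.2) with $\psi v^2$ gives, with $L^2(\Omega)$ norms,

$$
\Lambda\|v\nabla\psi\|^2\le C\big(\|v\nabla\psi\|(\|\nabla v\|+\|bv\|)+\|bv\|\,\|\nabla v\|+\|v\|^2\big).
$$

Hence $\|v\nabla\psi\|_{L^2(\Omega)}\le C\|v\|_{H_0^1}$, and multiplication by $\psi$ is bounded in $H_0^1(\Omega)$. Also,

$$
a(v,\psi v)=\int_\Omega\psi\,Q(\nabla v,\nabla v)\,dx+\tfrac12a(v^2,\psi)\ge\tfrac12\|v\|_{L^2(\Omega)}^2 .
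$$

By density this inequality holds for $v=w$. It remains to show that $a(w,\psi w)\le0$.

Let $\zeta\ge0$ be Lipschitz with compact support in $\Omega\setminus\Sigma$, and let $\varphi_\delta$ be the mollifications of $\zeta\psi$. By Jensen's inequality and the bound above,

$$
\|w\nabla\varphi_\delta\|_{L^2}\le\sup_{|x|\le\delta}\|w(\cdot+x)\nabla(\zeta\psi)\|_{L^2}\le C_\zeta\|w\|_{H_0^1}.
$$

So $\varphi_\delta w\rightharpoonup\zeta\psi w$ in $H_0^1(\Omega)$, and $a(w,\psi\zeta w)\le0$.

Finally, there are such functions $\zeta_j$ with $\zeta_jw\to w$ in $H_0^1(\Omega)$. Near $\Gamma$, use the usual cut-off and Hardy's inequality. Near a line of $\Sigma$, with $r$ the distance to it, use $\min\{1,(j+1-\log\log(1/r))^+\}$ and the logarithmic Hardy inequality $\int_{r<1/e}w^2(r\log r)^{-2}dx\le C\|w\|_{H^1_0}^2$. Letting $j\to\infty$ completes the proof. □

## 3 Approximation of the state equation

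Let $\{\mathcal T_h\}$ be a family of conforming simplicial meshes of $\bar\Omega$. A closed element $T$ has diameter $h_T$ and inradius $\rho_T$, and $h=\max_Th_T$. For a fixed $k\ge1$ we set

$$
Y_h=\{y_h\in C(\bar\Omega):\ y_h|_T\in P_k(T)\ \ \forall T\in\mathcal T_h,\ \ y_h=0\text{ on }\Gamma\}.
$$

The discrete equation, with exact integration, is

$$
y_h\in Y_h,\qquad \langle N_hy_h,z\rangle:=a(y_h,z)+\int_\Omega f(x,y_h)z\,dx=\langle u,z\rangle\quad\forall z\in Y_h. \tag{3.1}
$$

**Assumption 4.**

(i) There is $C_0$ such that $|q|\le C_0\max_e|q\cdot e|$ for all $q\in\mathbb R^n$ and all elements $T$, where $e$ runs through the unit edge vectors of $T$.

(ii) If $n=3$, there is a finite, possibly empty, union $\Sigma$ of straight lines with the following property. For every compact $K\subset\Omega\setminus\Sigma$ and every $\varepsilon>0$, all elements meeting $K$ satisfy $\rho_T\ge h^{1+\varepsilon}$ once $h$ is small enough. If $n=2$, we put $\Sigma=\emptyset$.

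Condition (i) is the maximum angle condition in the form of Jamet [17]. It holds for all shape-regular families. Condition (ii) holds for quasi-uniform families, and it allows arbitrarily strong refinement towards $\Gamma$ and $\Sigma$.

We assume Assumption 4 in Sects. 3–5. After two elementary lemmas, we construct a multiplier in Lemma 3.3 and prove the inf-sup condition in Theorem 3.4. Uniqueness and error estimates then follow.

We use the Bernstein basis [20]. Each $v\in P_k(T)$ is written as $v=\sum_\xi v_\xi B_\xi$, where $\xi$ runs through the Lagrange nodes of $T$, $B_\xi\ge0$ and $\sum_\xi B_\xi=1$. These functions join continuously across elements, and those with $\xi\notin\Gamma$ form a basis of $Y_h$. We call $v$ *mixed on $T$* if it has both a positive and a negative coefficient there.

For a unit edge vector $e$, the derivative $\partial_ev$ has as Bernstein coefficients the quotients $(v_\xi-v_{\xi'})/|\xi-\xi'|$, where $\xi,\xi'$ are neighboring nodes in the direction $e$. Let $[v]_T$ be the largest modulus of these quotients, over all edges, and let $|v|_T=\max_\xi|v_\xi|$. Equivalence of norms on the reference simplex and Assumption 4(i) give

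$$
\begin{gathered}
|v|_T\simeq\|v\|_{L^\infty(T)}\simeq|T|^{-1/2}\|v\|_{L^2(T)},\qquad [v]_T\simeq|T|^{-1/2}\|\nabla v\|_{L^2(T)},\\
|v_\xi-v(x)|\le C\operatorname{osc}_Tv\le Ch[v]_T\qquad\forall x\in T.
\end{gathered}\tag{3.2}
$$

**Lemma 3.1.** *Let $v\in P_k(T)$.*

*(a) Let $\varphi\in C_c^\infty(\Omega)$, and let $g\in C^2(\mathbb R)$ have $g(0)=0$ and bounded $g'$, $g''$. Then $z=\sum_\xi\varphi(\xi)g(v_\xi)B_\xi$ satisfies*
$$
\|\nabla(z-\varphi g(v))\|_{L^2(T)}\le C\|\varphi\|_{L^\infty(T)}\|g''\|_\infty(\operatorname{osc}_Tv)\|\nabla v\|_{L^2(T)}+C_{\varphi,g}h\|v\|_{H^1(T)}.
$$

*(b) If $\Psi$ is Lipschitz, then $z=\sum_\xi\Psi(\xi)v_\xi B_\xi$ satisfies $\|z\|_{L^2(T)}\le C\|\Psi\|_{L^\infty(T)}\|v\|_{L^2(T)}$ and*
$$
\|\nabla z-\Psi\nabla v\|_{L^2(T)}\le C\big(\operatorname{osc}_T\Psi\,\|\nabla v\|_{L^2(T)}+\operatorname{Lip}_T\Psi\,\|v\|_{L^2(T)}\big).
$$

*Proof.* For neighboring nodes in the direction $e$ there is $s$ between $v_\xi$ and $v_{\xi'}$ such that

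$$
\frac{z_\xi-z_{\xi'}}{|\xi-\xi'|}=\varphi(\xi)g'(s)\frac{v_\xi-v_{\xi'}}{|\xi-\xi'|}+g(v_{\xi'})\frac{\varphi(\xi)-\varphi(\xi')}{|\xi-\xi'|}.
$$

Fix $x\in T$. Replace $\varphi(\xi)$, $g'(s)$, $g(v_{\xi'})$ and the last quotient by $\varphi(x)$, $g'(v(x))$, $g(v(x))$ and $\partial_e\varphi(x)$. By (3.2) the error is at most

$$
C\|\varphi\|_{L^\infty(T)}\|g''\|_\infty(\operatorname{osc}_Tv)[v]_T+C_{\varphi,g}h([v]_T+|v|_T).
$$

Summing against the Bernstein polynomials of degree $k-1$ at $x$, we get the same bound for $\partial_e(z-\varphi g(v))(x)$. Assumption 4(i) and (3.2) give (a).

For (b), use the same identity with $g(s)=s$. Replace $\Psi(\xi)$ by $\Psi(x)$, and bound the second summand by $|v|_T\operatorname{Lip}_T\Psi$. The bound for $\|z\|_{L^2(T)}$ follows from (3.2). □

**Lemma 3.2.** *There is $\lambda=\lambda(k,n)\in(0,\frac12)$ with the following property. For each $v\in P_k(T)$ there is a homothetic copy $T'$ of $T$, of ratio $\lambda$, whose $\lambda\rho_T$-neighborhood is contained in $\{x\in T:|v(x)|\ge\frac12\|v\|_{L^\infty(T)}\}$.*

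*Proof.* Contract $T$ with ratio $2\lambda$ towards a maximum point of $|v|$. If $\lambda$ is small, the inverse inequality on the reference simplex shows that $|v|\ge\frac12\|v\|_{L^\infty(T)}$ on the resulting simplex. Contract this simplex with ratio $\frac12$ towards its incenter to obtain $T'$. □

The next lemma is the core of the three-dimensional argument. It replaces a smooth multiplier by one that is constant on every mixed element.

**Lemma 3.3.** *Let $n=3$, and let $\varphi\in C_c^\infty(\Omega\setminus\Sigma)$ satisfy $0\le\varphi\le1$ and $|\nabla\varphi|\le1$. There are numbers $\omega_h\to0$ such that, for small $h$ and every $w\in Y_h$, some Lipschitz function $\Phi$ has the following properties. It satisfies $0\le\Phi\le\varphi$, it is constant on each element where $w$ is mixed, and $\Psi=\Phi-\varphi$ satisfies*

$$
\max_T\operatorname{osc}_T\Psi\le\omega_h,\qquad\sum_T\big(\|\Psi\|_{L^\infty(T)}^2+(\operatorname{Lip}_T\Psi)^2\big)\|w\|_{L^2(T)}^2\le\omega_h\|w\|_{H_0^1}^2. \tag{3.3}
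$$

*Proof.* Let $\rho$ be the least inradius of the elements meeting $\operatorname{supp}\varphi$. Let $S$ be the union of those among them on which $w$ is mixed. If $S=\emptyset$, take $\Phi=\varphi$. Otherwise, let $d_S(x,y)$ be the infimum, over polygonal paths in $\mathbb R^3$ from $x$ to $y$, of the length of the part of the path outside $S$. This is a pseudometric, and $d_S(x,y)\le|x-y|$.

*Step 1. Truncation at one scale.* For $5h\le r\le1$ define

$$
\Phi_r(x)=\min_{y\in\mathbb R^3}\big\{\varphi(y)+\vartheta_r(d_S(x,y))\big\},\qquad\vartheta_r(s)=5s+\frac{(s-r)^+}r .
$$

Then $0\le\Phi_r\le\varphi$ and $|\Phi_r(x)-\Phi_r(x')|\le(5+1/r)\,d_S(x,x')$. So $\Phi_r$ is constant on the elements of $S$, and it vanishes on the elements that miss $\operatorname{supp}\varphi$.

A minimizer $y$ satisfies $\vartheta_r(d_S(x,y))\le\varphi(x)-\varphi(y)\le\min\{1,|x-y|\}$. Hence

$$
d_S(x,y)<2r,\qquad5\,d_S(x,y)\le|x-y|.
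$$

If $\operatorname{dist}(x,S)\ge2r$, the first inequality gives $d_S(x,y)=|x-y|$, and the second gives $y=x$. Thus $\Phi_r(x)=\varphi(x)$ at such points.

Set

$$
U_r=\{x:\ d_S(x,y)<2r\text{ and }|x-y|\ge4r\text{ for some }y\},
$$

and let $E_r$ be the union of the elements meeting $U_r$. If $x\notin U_r$, a minimizer has $d_S(x,y)<4r/5$. For $|x'-x|\le h$ we then have $d_S(x',y)<r$, and so $\Phi_r(x')\le\Phi_r(x)+5|x-x'|$. Therefore

$$
\operatorname{Lip}_T(\Phi_r-\varphi)\le6+r^{-1}\mathbf 1_{\{T\subset E_r\}}. \tag{3.4}
$$

*Step 2. Two Poincaré inequalities.* Let $F_r$ be the union of the elements at distance less than $2r$ from $S$. We claim that

$$
\int_{F_r}w^2dx\le C\frac{r^5}{\rho^3}\|w\|_{H_0^1}^2,\qquad\int_{E_r}w^2dx\le Cr^2\log\frac r\rho\,\|w\|_{H_0^1}^2. \tag{3.5}
$$

Let $B=B(x,10r)$, and let $\bar w$ be the mean of $w$ on $B$. If $w$ is mixed on $T$, some coefficient of $w-\bar w$ has modulus at least $|\bar w|$. Hence

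$$
\|w-\bar w\|_{L^\infty(T)}\ge c|\bar w|. \tag{3.6}
$$

If $x\in S$, then $B$ contains an element of $S$. By (3.2), (3.6) and Poincaré's inequality, $\rho^3\bar w^2\le Cr^2\|\nabla w\|_{L^2(B)}^2$. Consequently $\|w\|_{L^2(B)}^2\le Cr^5\rho^{-3}\|\nabla w\|_{L^2(B)}^2$.

Now let $x\in U_r$. Some path from $x$ reaches $\partial B(x,4r)$ with length less than $2r$ outside $S$. Stop it when it first does so, and choose coordinates in which it joins $0$ to $(0,0,4r)$. The elements of $S$ met by this path lie in $B(0,5r)$. Their projections on the third axis cover a set of measure at least $2r$. By Vitali's covering lemma, some of them have disjoint projections of total length at least $2r/3$.

Apply Lemma 3.2 to $w-\bar w$ on these elements and use (3.6). We obtain a set $I\subset(-5r,5r)$ with $|I|\ge cr$ such that, for $s\in I$, the disc

$$
D_s=\{x_1^2+x_2^2<25r^2,\ x_3=s\}\subset B
$$

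contains a disc $D'$ of radius $\lambda\rho$ on which $|w-\bar w|\ge c|\bar w|$. We now use the planar inequality

$$
\Big(\frac1{|D'|}\int_{D'}|v|\Big)^2\le C\log\frac r\rho\,\Big(\|\nabla v\|_{L^2(D_s)}^2+r^{-2}\|v\|_{L^2(D_s)}^2\Big).
$$

It follows by scaling and Hölder's inequality from $\|v\|_{L^q}\le C\sqrt q\,\|v\|_{H^1}$ on the unit disc, with $q=2\log(r/\rho)$. Take $v=w-\bar w$, integrate over $s\in I$, and apply Poincaré's inequality in $B$. This gives $r\bar w^2\le C\log(r/\rho)\|\nabla w\|_{L^2(B)}^2$, and therefore

$$
\|w\|_{L^2(B)}^2\le Cr^2\log(r/\rho)\|\nabla w\|_{L^2(B)}^2 .
$$

Finally, choose the centers $x$ in a maximal $r$-separated subset of $S$, or of $U_r$. The balls $B$ have bounded overlap and cover $F_r$, or $E_r$. Summation proves (3.5).

*Step 3. Averaging over the scales.* Let $R=h^{4/5}$, and let $r_j=5\cdot2^jh$, $0\le j\le N$, be all the radii of this form not exceeding $R$. Put

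$$
l_j=\log\frac{r_j}\rho\ge1,\qquad H=\sum_{j=0}^N\frac1{l_j},\qquad t_j=\frac1{Hl_j},\qquad\Phi=\sum_{j=0}^Nt_j\Phi_{r_j}.
$$

Since $\sum t_j=1$, we have $0\le\Phi\le\varphi$, and $\Phi$ is constant on mixed elements. By Assumption 4(ii), $l_0=o(|\log h|)$. Comparison with an integral gives

$$
H\ge\log\frac{\log(R/\rho)}{l_0}\ge\log\frac{|\log h|}{5\,l_0}\longrightarrow\infty .
$$

From (3.4) and $t_j\le1/H$ we obtain $\operatorname{osc}_T\Psi\le6h+1/H$.

The function $\Psi$ vanishes on the elements outside $F_R$. The numbers $t_j/r_j$ decrease at least by a factor $2$ at each step, so any sum of some of them is at most twice its first term. Hence (3.4) yields

$$
\|\Psi\|_{L^\infty(T)}^2+(\operatorname{Lip}_T\Psi)^2\le C\,\mathbf 1_{\{T\subset F_R\}}+C\sum_j\frac{t_j^2}{r_j^2}\mathbf 1_{\{T\subset E_{r_j}\}}.
$$

By (3.5), the sum in (3.3) is at most $\|w\|_{H_0^1}^2$ times

$$
C\Big(\frac{h^4}{\rho^3}+\sum_jt_j^2l_j\Big)=C\Big(\frac{h^4}{\rho^3}+\frac1H\Big).
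$$

This quantity does not depend on $w$, and it tends to zero by Assumption 4(ii). □

**Theorem 3.4.** *Let Assumption 1 or 1′ and Assumption 4 hold. There are $h_0,\gamma>0$ such that, for $h<h_0$ and $w\in Y_h\setminus\{0\}$, some $z\in Y_h\setminus\{0\}$ satisfies*

$$
zw\ge0\ \text{ in }\Omega,\qquad a(w,z)\ge\gamma\|w\|_{H_0^1}\|z\|_{H_0^1}.
$$

*Proof.* Otherwise there are $h_m\to0$ and $w_m\in Y_{h_m}$ with $\|w_m\|_{H_0^1}=1$ and

$$
a(w_m,z)\le m^{-1}\|z\|_{H_0^1}\quad\text{for all }z\in Y_{h_m}\text{ with }zw_m\ge0. \tag{3.7}
$$

Along a subsequence, $w_m\to w$ weakly in $H_0^1(\Omega)$, strongly in $L^2(\Omega)$, and almost everywhere. Taking $z=w_m$ and using (2.1), we see that $w\ne0$. We shall prove that

$$
a(w,\varphi w)\le0\qquad\text{for all }0\le\varphi\in C_c^\infty(\Omega\setminus\Sigma), \tag{3.8}
$$

which contradicts Lemma 2.2.

*Case $n=3$.* By scaling, we may suppose that $\varphi$ is as in Lemma 3.3. Let $\Phi_m$ be the multiplier associated with $w_m$, and set $z_m=\sum_\xi\Phi_m(\xi)w_{m,\xi}B_\xi$.

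On a mixed element, $z_m$ is a non-negative multiple of $w_m$. On any other element, the coefficients of $z_m$ and $w_m$ are all non-negative or all non-positive. Thus $z_mw_m\ge0$.

Write $\Phi_m=\varphi+\Psi_m$. Lemma 3.1(a) with $g(s)=s$, Lemma 3.1(b) and (3.3) give

$$
z_m\to\varphi w,\qquad\nabla z_m-\Phi_m\nabla w_m-w_m\nabla\varphi\to0\qquad\text{in }L^2(\Omega).
$$

So $z_m\rightharpoonup\varphi w$ in $H_0^1(\Omega)$. It follows that $\Phi_m\nabla w_m\rightharpoonup\varphi\nabla w$ and $bz_m\to b\varphi w$ in $L^2(\Omega)^n$. Expanding $\Phi_mQ(\nabla(w_m-w),\nabla(w_m-w))\ge0$ and using $\Phi_m\le\varphi$, we find

$$
\liminf_{m\to\infty}\int_\Omega\Phi_mQ(\nabla w_m,\nabla w_m)\,dx\ge\int_\Omega\varphi\,Q(\nabla w,\nabla w)\,dx .
$$

The other terms of $a(w_m,z_m)$ converge. Hence (3.7) gives $a(w,\varphi w)\le\liminf a(w_m,z_m)\le0$.

*Case $n=2$.* We first show that, for every triangle $T$ and every $x\in T$,

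$$
\operatorname{osc}_Tw_m\le C\|\nabla w_m\|_{L^2(B(x,2h_T))}. \tag{3.9}
$$

Let $\bar w$ be the mean of $w_m$ on this disc. By Lemma 3.2, $|w_m-\bar w|\ge\frac12\|w_m-\bar w\|_{L^\infty(T)}$ on a segment of length $\lambda h_T$ in $T$. The scaled trace and Poincaré inequalities then imply (3.9).

We may assume that $|\nabla w_m|^2dx$ converges weakly-$*$ to a finite measure on $\mathbb R^2$. For $\eta>0$, let $P_\eta$ be the finite set of its atoms of mass at least $\eta^2$. Fix a smooth non-decreasing $g$ that vanishes on some interval $[-\delta,\delta]$ and has $g'$ of compact support.

Let $\varphi\in C_c^\infty(\Omega\setminus P_\eta)$ with $0\le\varphi\le1$. For large $m$,

$$
\|\nabla w_m\|_{L^2(B(x,2h_m))}\le\eta\qquad\forall x\in\operatorname{supp}\varphi,
$$

since otherwise a point of $\operatorname{supp}\varphi$ would belong to $P_\eta$. By (3.9), $\operatorname{osc}_Tw_m\le C\eta$ on the elements meeting $\operatorname{supp}\varphi$.

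Let $\eta$ be small compared with $\delta$. On the mixed elements meeting $\operatorname{supp}\varphi$, all coefficients of $w_m$ then lie in $[-\delta,\delta]$. So $z_m=\sum_\xi\varphi(\xi)g(w_{m,\xi})B_\xi$ vanishes on all mixed elements, and $z_mw_m\ge0$. By Lemma 3.1(a),

$$
\|z_m-\varphi g(w_m)\|_{H_0^1}\le C_g\eta+o(1),
$$

where $C_g$ is independent of $\varphi$ and $\eta$. We also have $(\varphi g'(w_m))^{1/2}\nabla w_m\rightharpoonup(\varphi g'(w))^{1/2}\nabla w$ in $L^2(\Omega)^2$. Weak lower semicontinuity and (3.7) yield

$$
a(w,\varphi g(w))\le\liminf_{m\to\infty}a(w_m,\varphi g(w_m))\le C_g\eta .
$$

Points have zero capacity and $g(w)$ is bounded. Therefore $a(w,\varphi g(w))\le C_g\eta$ for every $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$. Now let $\eta\to0$. Finally, take a sequence of such functions $g$ with $0\le g'\le1$ and $g'\to1$ on $\mathbb R\setminus\{0\}$. Then $g(w)\to w$ in $H_0^1(\Omega)$, and (3.8) follows. □

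We can now prove the main result of this section.

**Theorem 3.5.** *Let Assumption 1 or 1′ and Assumption 4 hold. Let $h_0$ and $\gamma$ be given by Theorem 3.4; they depend only on $\Omega$, $\mathcal A$, $k$ and the family of meshes. For every $h<h_0$, every $f$ satisfying Assumption 2 and every $u\in H^{-1}(\Omega)$, equation (3.1) has exactly one solution $y_h(u)$. Moreover,*

$$
\gamma\|v_1-v_2\|_{H_0^1}\le\|N_hv_1-N_hv_2\|_{Y_h^*}\qquad\forall v_1,v_2\in Y_h. \tag{3.10}
$$

*In particular, $\|y_h(u_1)-y_h(u_2)\|_{H_0^1}\le\gamma^{-1}\|u_1-u_2\|_{H^{-1}(\Omega)}$.*

*Proof.* Let $w=v_1-v_2\neq0$, and take $z$ from Theorem 3.4. Since $f$ is non-decreasing and $zw\ge0$, we have $(f(x,v_1)-f(x,v_2))z\ge0$ almost everywhere. Thus

$$
\langle N_hv_1-N_hv_2,z\rangle\ge a(w,z)\ge\gamma\|w\|_{H_0^1}\|z\|_{H_0^1},
$$

which proves (3.10).

The map $N_h:Y_h\to Y_h^*$ is continuous by dominated convergence. By (3.10) it is injective and has closed range. By invariance of domain its range is also open. Hence $N_h$ is bijective. □

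In the setting of [12], this unique solution is, for small $h$, the bounded solution found there. So the estimates of [12] hold for it. On more general meshes we can estimate the error without an $L^\infty(\Omega)$ bound for $y_h$.

Let $I_h$ denote piecewise linear nodal interpolation. If $n=2$ [3], or if the meshes are shape regular, then

$$
\|v-I_hv\|_{H_0^1}\le Ch\|v\|_{H^2(\Omega)}\qquad\forall v\in H^2(\Omega)\cap H_0^1(\Omega). \tag{3.11}
$$

**Theorem 3.6.** *Let Assumptions 1′, 2′ and 4 hold. Let $h<h_0$, $u\in L^2(\Omega)$, $y=y_u$ and $y_h=y_h(u)$. Suppose that $v_h\in Y_h$ and $|y|,|v_h|\le M$, and set $E=\|y-v_h\|_{H_0^1}$. Then $\|y-y_h\|_{H_0^1}\le C_ME$. If (3.11) holds, then also $\|y-y_h\|_{L^2(\Omega)}\le C_M(h+E)E$, and*

$$
\|y-y_h\|_{L^2(\Omega)}+h\|y-y_h\|_{H_0^1}\le Ch^2 \tag{3.12}
$$

*uniformly for $u$ in bounded subsets of $L^2(\Omega)$.*

*Proof.* For $z\in Y_h$,

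$$
\langle N_hy_h-N_hv_h,z\rangle=a(y-v_h,z)+(f(\cdot,y)-f(\cdot,v_h),z)\le C_ME\|z\|_{H_0^1},
$$

by Assumption 2′ and the embedding $H_0^1(\Omega)\subset L^4(\Omega)$. So (3.10) gives the first estimate. Taking $z=y_h-v_h$, we also get

$$
(f(\cdot,y_h)-f(\cdot,v_h),y_h-v_h)\le C_ME^2 .
$$

Let $\tilde y$ be the truncation of $y_h$ at the levels $\pm(M+1)$. Where $\tilde y\ne y_h$, we have $|y_h-v_h|\ge1$, and $\tilde y$ lies between $v_h$ and $y_h$. Hence

$$
\|f(\cdot,y_h)-f(\cdot,\tilde y)\|_{L^1(\Omega)}\le C_ME^2 .
$$

With $e=y-y_h$, write $f(\cdot,y)-f(\cdot,\tilde y)=a_0e$, where $0\le a_0\le\phi_{M+1}$. Then

$$
a(e,z)+(a_0e,z)=(f(\cdot,y_h)-f(\cdot,\tilde y),z)\qquad\forall z\in Y_h .
$$

Let $\chi$ solve $\mathcal A^*\chi+a_0\chi=e$. Theorem 2.1(2), (3.11) and $\|I_h\chi\|_{L^\infty(\Omega)}\le C\|\chi\|_{H^2(\Omega)}$ imply

$$
\begin{aligned}
\|e\|_{L^2(\Omega)}^2&=a(e,\chi-I_h\chi)+(a_0e,\chi-I_h\chi)+(f(\cdot,y_h)-f(\cdot,\tilde y),I_h\chi)\\
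&\le C_M(hE+E^2)\|e\|_{L^2(\Omega)} .
\end{aligned}
$$

The choice $v_h=I_hy$ and Theorem 2.1(1) give (3.12). □

If the meshes are planar or shape regular and $y\in H^{k+1}(\Omega)$, the Lagrange interpolant of degree $k$ gives the orders $h^k$ in $H_0^1(\Omega)$ and $h^{k+1}$ in $L^2(\Omega)$.

## 4 Approximation of the control problem (P)

In this section and the next, Assumptions 1′, 3 and 4 hold. Let $U_{{\rm ad},h}$ consist of either the piecewise constant or the continuous piecewise linear elements of $U_{\rm ad}$. By Theorem 3.5, for $h<h_0$ we may consider

$$
(\mathrm P_h)\qquad\min_{u_h\in U_{{\rm ad},h}}J_h(u_h):=\frac12\|y_h(u_h)-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u_h\|_{L^2(\Omega)}^2 .
$$

**Theorem 4.1.** *For $h<h_0$, the maps $u\mapsto y_h(u)$ and $J_h$ are of class $C^2$ on all of $L^2(\Omega)$, and $(\mathrm P_h)$ has a solution. For every local solution $\bar u_h$, with state $\bar y_h$, there is a unique $\bar\varphi_h\in Y_h$ such that*

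$$
a(z,\bar\varphi_h)+(\partial_yf(\cdot,\bar y_h)\bar\varphi_h,z)=(\bar y_h-y_d,z)\qquad\forall z\in Y_h,
$$

*and it satisfies $(\bar\varphi_h+\nu\bar u_h,u_h-\bar u_h)\ge0$ for all $u_h\in U_{{\rm ad},h}$.*

*Proof.* The map $N_h$ is of class $C^2$. Its derivative at $v\in Y_h$ is the operator in (3.1) for the reaction $(x,s)\mapsto\partial_yf(x,v(x))s$. This operator is invertible by Theorem 3.5, with the same $h_0$ for all $v$, and so is its transpose. Hence $N_h^{-1}$ is of class $C^2$.

The functional $J_h$ is continuous and coercive on the closed, non-empty, finite-dimensional set $U_{{\rm ad},h}$, so it has a minimizer. By the chain rule, $J_h'(\bar u_h)v=(\bar\varphi_h+\nu\bar u_h,v)$, which gives the variational inequality. □

## 5 Error estimates

The next result extends [12, Theorem 5.4] to meshes that are not quasi-uniform. We do not extend the maximum norm estimates of [12], nor its second order estimate for unconstrained controls.

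**Theorem 5.1.** *Suppose in addition that $n=2$ or that the meshes are shape regular. Let $\bar u\in U_{\rm ad}$ satisfy (2.3). For small $h$, $J_h$ has minimizers on $\{u_h\in U_{{\rm ad},h}:\|u_h-\bar u\|_{L^2(\Omega)}\le\delta\}$. Each minimizer $\bar u_h$ is a local solution of $(\mathrm P_h)$ and satisfies $\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch$.*

*Proof.* Let $\{e_i\}$ be the characteristic functions of the elements, or the hat functions of all vertices, according to the choice of controls. As in [9], set

$$
\Pi_hv(x)=\int_\Omega K(x,x')v(x')\,dx',\qquad K(x,x')=\sum_i\frac{e_i(x)e_i(x')}{(e_i,1)} .
$$

The kernel is symmetric and non-negative, has integral one in each variable, and vanishes for $|x-x'|>2h$. In particular, $\Pi_hU_{\rm ad}\subset U_{{\rm ad},h}$.

For $v\in H^1(\Omega)$ there is $G$ with $\|G\|_{L^2(\Omega)}\le C\|v\|_{H^1(\Omega)}$ and $|v(x)-v(x')|\le|x-x'|(G(x)+G(x'))$ almost everywhere [16]. Hence $\iint K|v(x)-v(x')|^2\le Ch^2\|v\|_{H^1(\Omega)}^2$. Jensen's inequality gives $\|\bar u-\Pi_h\bar u\|_{L^2(\Omega)}\le Ch$.

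If $g\in H^1(\Omega)$ represents $J'(\bar u)$, then

$$
|(g,\bar u-\Pi_h\bar u)|=\frac12\Big|\iint K\,(g(x)-g(x'))(\bar u(x)-\bar u(x'))\,dx\,dx'\Big|\le Ch^2 .
$$

Taylor's formula yields $J(\Pi_h\bar u)-J(\bar u)\le Ch^2$.

For small $h$, the compact set in the statement contains $\Pi_h\bar u$, so minimizers exist. By (3.12), $|J-J_h|\le Ch^2$ on this set. Therefore

$$
\tfrac\kappa2\|\bar u_h-\bar u\|_{L^2(\Omega)}^2\le J(\bar u_h)-J(\bar u)\le J_h(\Pi_h\bar u)-J(\bar u)+Ch^2\le Ch^2 .
$$

In particular, the constraint $\|u_h-\bar u\|_{L^2(\Omega)}\le\delta$ is inactive for small $h$. □

## 6 An example with spurious discrete states

We now show that, in Assumption 4(ii), "every $\varepsilon>0$" cannot be weakened to one fixed $\varepsilon$, however small.

**Theorem 6.1.** *Let $\varepsilon>0$, $\Omega=(0,1)^3$, $x_0=(\frac12,\frac12,\frac12)$, $A=-\Delta$ and $k=1$. There exist*

- *a field $b(x)=t(x-x_0)$ with $t>0$,*
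- *a function $f\in C^\infty(\bar\Omega\times\mathbb R)$ with $f(x,0)=0$ and $\partial_yf\ge0$,*
- *a shape-regular sequence of meshes $\mathcal T_{h_m}$ with $h_m\to0$ and $\rho_T\ge h_m^{1+\varepsilon}$ for all $T\in\mathcal T_{h_m}$,*

*with the following properties.*

1. *For each $m$ there is a smooth $a_0\ge0$ such that the Galerkin matrix of $\mathcal A+a_0$ on $\mathcal T_{h_m}$ is singular.*
2. *For every $u\in L^2(\Omega)$ and every integer $m\ge\max\{1,\|u\|_{L^2(\Omega)}\}$, equation (3.1) on $\mathcal T_{h_m}$ has at least $m$ solutions with $\|y_h\|_{L^2(\Omega)}\ge m$.*

The mechanism is as follows. A large reaction concentrated at a point of an edge fixes the ratio of the values at its endpoints. A chain of such edges couples distant vertices. If the chain is thin enough, this nonlocal coupling survives as $h\to0$ and destroys the comparison principle.

*Proof.* Since $\varepsilon$ is arbitrary, it suffices to obtain $\rho_T\ge ch^{1+\varepsilon}$. Let $\theta\le\frac18$ be a power of $2$, to be fixed in Step 2. Let $h\to0$ through powers of $2$, and put $L=|\log h|$. Let $\rho$, $d$ and $\ell$ be the largest powers of $2$ not exceeding $h^{1+\varepsilon}$, $L^{-1/2}$ and $\theta hL$, respectively. We always take $h$ small, depending on $\theta$.

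*Step 1. The meshes.* Let $r(x)$ be the distance to the family of *axes* $d\mathbb Z^2\times\mathbb R$. Start from the grid of cubes of side $h$ in $\mathbb R^3$. Divide a cube into eight as long as its side exceeds $\max\{\rho,\theta\min r\}$, the minimum being taken over the cube. A final cube containing $x$ has side between $s(x)/3$ and $s(x)$, where

$$
s(x)=\min\{h,\max\{\rho,\theta r(x)\}\}.
$$

So the sides of touching cubes differ by a factor at most $2$.

We triangulate in the usual way for such trees (compare [6]). Split each cube edge at the cube vertices lying on it. Join the center of each minimal square face to its subdivided boundary. Then join the center of each cube to its triangulated boundary.

The mesh is conforming, and its tetrahedra belong to finitely many similarity classes, independent of $h$ and $\theta$. We have $h_T\le s(x)$ for $x\in T$, $\max h_T=h$, and $\rho_T\ge c\rho$. The mesh has periods $d,d,h$. It is symmetric about the planes $x_i\in\frac d2\mathbb Z$, $i=1,2$, and it restricts to a mesh of $\Omega$. Lines of the initial grid are unions of edges, and the edges on the axes have length $\rho$.

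*Step 2. Cell problems.* Let $G=d\mathbb Z^2\times\ell\mathbb Z$ and $\mathcal C=(-\frac d2,\frac d2)^2\times(-\frac\ell2,\frac\ell2)$. Denote by $0=\tau_0<\tau_1<\cdots$ the positions of the vertices on the non-negative $x_1$-axis. Let $D_j$ be the union of the axes and of the *spurs* $([0,\tau_j]\times\{0\}^2)+G$. Define

$$
\mathcal E_j=\min\int_{\mathcal C}|\nabla v|^2dx ,
$$

where the minimum is over the $G$-periodic, continuous, piecewise linear functions $v$ that vanish on $D_j$ and have mean $1$ on $\mathcal C$. The sequence $\mathcal E_j$ is non-decreasing.

Let $j_0$ be the last index with $\tau_{j_0}\le\theta^2h$, and define $j_1$ by $\tau_{j_1}=h/\theta$. Then $j_1-j_0$ is bounded in terms of $\theta$ alone. We claim that, with $C$ independent of $\theta$,

$$
\begin{gathered}
\mathcal E_{j_0}\le\frac{2\pi\ell}L\Big(\frac1{1+\varepsilon}+C\theta+o(1)\Big),\\
\frac{2\pi\ell}L\big(1-C\sqrt\theta-o(1)\big)\le\mathcal E_{j_1}\le\frac{C\ell}L .
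\end{gathered}\tag{6.1}
$$

For the upper bounds, take $\varrho\in[\rho/\theta,\ell]$ and set

$$
L_\varrho=\log\frac d{4\varrho},\qquad\chi_\varrho=\min\Big\{1,\frac{\log^+(r/\varrho)}{L_\varrho}\Big\}.
$$

Elements that meet $\{\varrho\le r\le d/4\}$ at a point $x$ have diameter at most $\theta r(x)$. On those contained in this set, $|\nabla I_h\chi_\varrho|\le(1+C\theta)/(rL_\varrho)$. Those crossing its boundary contribute at most $C\ell/L_\varrho^2$ to the energy. Hence

$$
\int_{\mathcal C}|\nabla I_h\chi_\varrho|^2dx\le(1+C\theta+o(1))\frac{2\pi\ell}{L_\varrho},
$$

and the mean of $I_h\chi_\varrho$ is $1-O(1/L)$. For $\varrho=\ell$, this function vanishes on $D_{j_1}$ and $L_\varrho\sim L$. This gives the upper bound for $\mathcal E_{j_1}$.

For $\varrho=\rho/\theta$ we have $L_\varrho\sim(1+\varepsilon)L$. Let $\zeta=\min\{1,(|x|/(\theta^2h)-1)^+\}$ on $\mathcal C$, extended periodically. The function $I_h(\zeta\chi_\varrho)$ vanishes on $D_{j_0}$. In $\mathcal C$ it differs from $I_h\chi_\varrho$ only in the ball $|x|\le3\theta^2h$, where its gradient is at most $C(|\nabla I_h\chi_\varrho|+\theta^{-2}h^{-1})$. Since $I_h\chi_\varrho$ has period $h$ in $x_3$, the additional energy is at most

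$$
Ch/L+C\theta^2h\le(o(1)+C\theta)\,\ell/L .
$$

The mean is still $1-o(1)$, so the first inequality in (6.1) follows.

For the lower bound, let $v$ be the minimizer for $j_1$, and write $\mathcal E=\mathcal E_{j_1}$. The function $v$ vanishes at a vertex of an element $T$ of size comparable to $h$, which lies in the cylinder $Z=\{x\in\mathcal C:r<\ell\}$. Thus its mean on $T$ is at most $C(\mathcal E/h)^{1/2}$ in modulus. By the Sobolev–Poincaré inequality in $L^6(Z)$, the same is true of its mean on $Z$.

Let $\bar v(x_1,x_2)$ be the average of $v$ in $x_3$. On the square cross-section, $\|\nabla\bar v\|_{L^2}^2\le\mathcal E/\ell$. The means of $\bar v$ on the circles of radii $\ell$ and $d/2$ differ by at most $(L/2\pi)^{1/2}\|\nabla\bar v\|_{L^2}$. They differ from its means on the disc $r<\ell$ and on the square, respectively, by at most $C\|\nabla\bar v\|_{L^2}$. Consequently

$$
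1\le\Big(\frac{\mathcal E}\ell\Big)^{1/2}\Big(\sqrt{\frac L{2\pi}}+C\Big)+C\Big(\frac{\mathcal E}h\Big)^{1/2}.
$$

Since $1/h\le\theta L/\ell$, this completes the proof of (6.1).

Now fix $\theta$ so small that (6.1) gives $\mathcal E_{j_1}-\mathcal E_{j_0}\ge c\ell/L$. Then $\mathcal E_j-\mathcal E_{j-1}\ge c'\ell/L$ for some $j=j(h)\in(j_0,j_1]$. Since $|\mathcal C|=d^2\ell\simeq\ell/L$, along a subsequence

$$
\mu_h:=\frac{\mathcal E_j}{|\mathcal C|}\to\mu,\qquad\mu_h':=\frac{\mathcal E_{j-1}}{|\mathcal C|}\to\mu',\qquad\kappa:=\mu-\mu'>0 .
$$

Let $v_h$ and $v_h'$ be the minimizers for $j$ and $j-1$. Both are bounded in $H^1(\Omega)$, and both tend to $1$ in $L^2(\Omega)$ by Poincaré's inequality on the cells. Apply the Euler–Lagrange equation to the sum of the $G$-translates of a test function. This gives

$$
(\nabla v_h,\nabla z)=\mu_h\int_\Omega z\,dx\qquad\text{for }z\in Y_h\text{ vanishing on }D_j\cap\Omega. \tag{6.2}
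$$

The same holds for $v_h'$, $\mu_h'$ and $D_{j-1}$.

Call the endpoints of the spurs of $D_j$ that are not on the axes *tips*. The difference $v_h'-v_h$ vanishes on $D_{j-1}$ and takes one common value at all tips. This value is nonzero, because $\mathcal E_{j-1}<\mathcal E_j$.

*Step 3. Passage to the limit.* For the moment, let $t>0$ and $0\le p\in C_c^\infty(\Omega)$, $p\not\equiv0$, be arbitrary. Let $\mathcal G$ be the tree formed by

- the edges in $\Omega$ lying on the axes, together with the spurs of $D_j$ rooted in $\Omega$;
- the segments $[d,1-d]\times\{id\}\times\{h\}$, $0<id<1$, and $\{d\}\times[d,1-d]\times\{h\}$.

For small $h$, the sets $\mathcal G$ and $D_j$ coincide on any given compact subset of $\Omega$. Put

$$
V_0=\{z\in Y_h:z=0\text{ on }\mathcal G\},\qquad q_h=I_h(pv_h')-I_h(pv_h),\qquad V=V_0\oplus\mathbb Rq_h .
$$

Note that $q_h\rightharpoonup0$ in $H_0^1(\Omega)$, and that $q_h\notin V_0$ for small $h$.

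Let $\varphi\in C_c^\infty(\Omega)$, and let $z_h\in V_0$ converge weakly to $z$ in $H_0^1(\Omega)$. By Lemma 3.1(a),

$$
(\nabla z_h,\nabla I_h(\varphi v_h))=(\nabla z_h,v_h\nabla\varphi)+(\nabla v_h,\nabla I_h(\varphi z_h))-(\nabla v_h,z_h\nabla\varphi)+o(1).
$$

By (6.2), the right-hand side tends to $(\nabla z,\nabla\varphi)+\mu(z,\varphi)$. The convection terms converge by compactness. Thus

$$
\begin{aligned}
a(z_h,I_h(\varphi v_h))&\to a(z,\varphi)+\mu(z,\varphi),\\
a(I_h(\varphi v_h),z_h)&\to a(\varphi,z)+\mu(\varphi,z).
\end{aligned}\tag{6.3}
$$

The same relations hold with $v_h'$ and $\mu'$, even for $z_h\in V$. Subtracting them, with $\varphi=p$, we get

$$
a(z_h,q_h)\to-\kappa(p,z),\qquad a(q_h,z_h)\to-\kappa(p,z)\qquad\text{for }z_h\in V_0,\ z_h\rightharpoonup z. \tag{6.4}
$$

In particular, since $I_h(pv_h)\in V_0$ converges weakly to $p$,

$$
a(q_h,q_h)=a(q_h,I_h(pv_h'))-a(q_h,I_h(pv_h))\to\kappa(p,p). \tag{6.5}
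$$

For small $h$, the form $a$ satisfies a uniform inf-sup condition on $V_0$. Otherwise there would be normalized $z_h\in V_0$ with $\|a(z_h,\cdot)\|_{V_0^*}\to0$. By (6.3), any weak limit would solve $(\mathcal A+\mu)z=0$ and so vanish, contradicting (2.1).

Hence there is a unique $z_h\in V_0$ such that $a(q_h+z_h,\cdot)=0$ on $V_0$, and these functions are bounded in $H_0^1(\Omega)$. Testing with $I_h(\varphi v_h)$ and using (6.3) and (6.4), we find $z_h\rightharpoonup z$, where

$$
(\mathcal A+\mu)z=\kappa p,\qquad z\in H_0^1(\Omega).
$$

By (6.4) and (6.5),

$$
S_h:=a(q_h+z_h,q_h)\to\kappa\big[(p,p)-(z,p)\big]. \tag{6.6}
$$

*Step 4. Choice of $p$ and $t$.* The numbers $\mu$ and $\kappa$ do not depend on $p$ or $t$. There is an absolute constant $C_1$ with the following property. For every $P>0$, some $0\le p\in C_c^\infty(B(x_0,\frac14))$ satisfies

$$
\int_\Omega p\,dx\ge1,\qquad(p,p)\le C_1,\qquad p\ge P\ \text{ on a ball }B(x_0,\delta).
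$$

Indeed, it suffices to add a narrow peak to a fixed function. Choose $P$ so that $M:=\kappa P/(24+\mu)>4C_1/3$. Then choose $t$ so that $8t\delta^2\ge24+\mu$.

The function $\underline z=M(1-4|x-x_0|^2)$ is non-positive on $\Gamma$, and

$$
(\mathcal A+\mu)\underline z\le M\big(24+\mu-8t|x-x_0|^2\big)\le\kappa p .
$$

By the maximum principle, $z\ge\underline z\ge3M/4$ on $\operatorname{supp}p$. Hence $(z,p)>C_1\ge(p,p)$, and (6.6) shows that $S_h<0$ for small $h$.

*Step 5. A negative determinant.* The sign of the determinant of a bilinear form does not depend on the basis. Complete a basis of $V_0$ with $q_h+z_h$. The matrix of $a$ on $V$ is then block triangular, and

$$
\det(a|_V)=S_h\det(a|_{V_0}),\qquad\det(a|_{V_0})\ne0 .
$$

So one of these two determinants is negative. We deduce that $\det(a|_W)<0$ for a space of the form

$$
W=\{z\in Y_h:z(x_1)=\dots=z(x_N)=0\},\qquad x_i\in\Omega .
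$$

If $\det(a|_{V_0})<0$, take $W=V_0$.

Suppose instead that $\det(a|_V)<0$. The path in $\mathcal G$ between two tips has an even number of edges. Indeed, all spurs have $j$ edges, the integers $\ell/\rho$ and $h/\rho$ are even, and the segment between neighboring axes is symmetric about a vertex. We can therefore assign signs $\sigma_\xi=\pm1$ to the vertices of $\mathcal G$, alternating along its edges, in such a way that $\sigma_\xi q_h(\xi)\ge0$ for all $\xi$.

For $\eta>0$, the function $q^\eta=q_h+\eta\sum_\xi\sigma_\xi B_\xi$ has exactly one zero on each edge of $\mathcal G$, and this zero is interior to the edge. Since $\mathcal G$ is connected, the functions in $Y_h$ that vanish at all these zeros form exactly the space $W=V_0\oplus\mathbb Rq^\eta$. By continuity, $\det(a|_W)<0$ for small $\eta$.

Now consider on $Y_h$ the form $a(y,z)+\varkappa\sum_iy(x_i)z(x_i)$. As $\varkappa\to\infty$, its determinant divided by $\varkappa^{\operatorname{codim}W}$ tends to a positive multiple of $\det(a|_W)$. Fix a large $\varkappa$ and mollify the point masses. We obtain $0\le c_h\in C_c^\infty(\Omega)$ such that the Galerkin matrix of $\mathcal A+c_h$ has negative determinant.

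For the constant $c_*=3t/2$ we have $a(z,z)+c_*(z,z)=\|z\|_{H_0^1}^2$, so the corresponding determinant is positive. Some convex combination of $c_h$ and $c_*$ therefore gives a singular matrix. Numbering the meshes so obtained as $\mathcal T_{h_m}$, we have proved assertion 1.

*Step 6. The nonlinearity.* Form a sequence of pairs $(X_i,c_i)$ as follows. For $m=1,2,\dots$, list the space $Y_{h_m}$ consecutively $m+1$ times, with coefficients alternately equal to $c_{h_m}$ and $c_*$. Give $X_i$ the $L^2(\Omega)$ inner product, and let $\mathcal L_i:X_i\to X_i$ be the Galerkin operator of $\mathcal A+c_i$. Choose $\gamma_i,K_i>0$ such that

$$
\|\mathcal L_iy\|_{L^2(\Omega)}\ge\gamma_i\|y\|_{L^2(\Omega)},\qquad\|y\|_{L^\infty(\Omega)}\le K_i\|y\|_{L^2(\Omega)}\qquad\forall y\in X_i .
$$

Take a smooth, bounded, non-decreasing function $g_i$ that vanishes on some interval $[-\delta_i,\delta_i]$ and satisfies $\|c_i\|_\infty|g_i(s)-s|\le\gamma_i/3$ for $|s|\le K_i$. Choose inductively an increasing sequence $R_i\ge i$ such that

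$$
\delta_iR_i\ge i,\qquad\delta_iR_i\ge K_lR_l\ \ (l<i),\qquad i+\sum_{l<i}R_l\|c_l\|_\infty\|g_l\|_\infty\le\frac{\gamma_iR_i}3 .
$$

Define

$$
f(x,y)=\sum_{i=1}^\infty c_i(x)\,R_i\,g_i(y/R_i).
$$

The sum is locally finite in $y$. So $f$ is smooth and non-decreasing in $y$, and $f(x,0)=0$.

Let $\|u\|_{L^2(\Omega)}\le i$, and let $y\in X_i$ have $\|y\|_{L^2(\Omega)}=R_i$. The terms of $f(\cdot,y)$ with index greater than $i$ vanish. Since $|\Omega|=1$, the residual of (3.1) at $y$ differs from $\mathcal L_iy$ by at most $2\gamma_iR_i/3<\|\mathcal L_iy\|_{L^2(\Omega)}$. Hence the Brouwer degree of the residual on the ball of radius $R_i$ equals $\operatorname{sign}\det\mathcal L_i$.

The $m+1$ indices belonging to $Y_{h_m}$ are all at least $m$, and their degrees alternate between $-1$ and $1$. If $m\ge\|u\|_{L^2(\Omega)}$, each of the $m$ open shells between consecutive spheres therefore contains a solution of (3.1). This proves assertion 2. □

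## References

1. Acerbi, E., Fusco, N.: Semicontinuity problems in the calculus of variations. Arch. Ration. Mech. Anal. **86**, 125–145 (1984)
2. Apel, T., Mateos, M., Rösch, A.: Non-coercive Neumann boundary control problems. Results Math. **79** (2024)
3. Babuška, I., Aziz, A.K.: On the angle condition in the finite element method. SIAM J. Numer. Anal. **13**, 214–226 (1976)
4. Bank, R.E., Holst, M., Szypowski, R., Zhu, Y.: Finite element error estimates for critical growth semilinear problems without angle conditions. arXiv:1108.3661
5. Bellieud, M., Bouchitté, G.: Homogenization of elliptic problems in a fiber reinforced structure. Non local effects. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **26**, 407–436 (1998)
6. Bern, M., Eppstein, D., Gilbert, J.: Provably good mesh generation. J. Comput. Syst. Sci. **48**, 384–409 (1994)
7. Bernkopf, M., Sauter, S., Torres, C., Veit, A.: Solvability of discrete Helmholtz equations. arXiv:2105.02273
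8. Camar-Eddine, M., Seppecher, P.: Closure of the set of diffusion functionals with respect to the Mosco-convergence. Math. Models Methods Appl. Sci. **12**, 1153–1176 (2002)
9. Carstensen, C.: Quasi-interpolation and a posteriori error analysis in finite element methods. M2AN Math. Model. Numer. Anal. **33**, 1187–1202 (1999)
10. Casas, E., Dhamo, V.: Error estimates for the numerical approximation of a quasilinear Neumann problem under minimal regularity of the data. Numer. Math. **117**, 115–145 (2011)
11. Casas, E., Mateos, M., Rösch, A.: Analysis of control problems of nonmontone semilinear elliptic equations. ESAIM Control Optim. Calc. Var. **26**, Paper No. 80 (2020)
12. Casas, E., Mateos, M., Rösch, A.: Numerical approximation of control problems of non-monotone and non-coercive semilinear elliptic equations. Numer. Math. **149**, 305–340 (2021)
13. Chaumont-Frelet, T., Sauter, S.: On singular Galerkin discretizations for three models in high-frequency scattering. arXiv:2602.03428
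14. Cioranescu, D., Murat, F.: A strange term coming from nowhere. In: Topics in the Mathematical Modelling of Composite Materials, pp. 45–93. Birkhäuser, Boston (1997)
15. Droniou, J.: Non-coercive linear elliptic problems. Potential Anal. **17**, 181–203 (2002)
16. Hajłasz, P.: Sobolev spaces on an arbitrary metric space. Potential Anal. **5**, 403–415 (1996)
17. Jamet, P.: Estimations d'erreur pour des éléments finis droits presque dégénérés. RAIRO Anal. Numér. **10**, 43–60 (1976)
18. Kirby, R.C., Shapero, D.: High-order bounds-satisfying approximation of partial differential equations via finite element variational inequalities. arXiv:2311.05880
19. Ladyzhenskaya, O.A., Ural'tseva, N.N.: Linear and Quasilinear Elliptic Equations. Academic Press, New York (1968)
20. Lai, M.-J., Schumaker, L.L.: Spline Functions on Triangulations. Cambridge University Press, Cambridge (2007)
21. Nash-Williams, C.St.J.A.: Random walk and electric currents in networks. Proc. Camb. Philos. Soc. **55**, 181–194 (1959)
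22. Nitsche, J.A., Schatz, A.H.: Interior estimates for Ritz–Galerkin methods. Math. Comput. **28**, 937–958 (1974)
23. Pollock, S., Zhu, Y.: Uniqueness of discrete solutions of nonmonotone PDEs without a globally fine mesh condition. arXiv:1704.04319
24. Schatz, A.H.: An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. Math. Comput. **28**, 959–962 (1974)
25. Spicher, F., Wihler, T.P.: Iterative finite element approximation of non-monotone semilinear diffusion-reaction equations. arXiv:2607.07327
26. Trudinger, N.S.: Linear elliptic operators with measurable coefficients. Ann. Scuola Norm. Sup. Pisa (3) **27**, 265–308 (1973)
27. Vexler, B.: A priori error estimates for finite element discretization of semilinear elliptic equations with non-Lipschitz nonlinearities. ESAIM Math. Model. Numer. Anal. **59**, 1095–1112 (2025)
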